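# Distribution-Free Fully Online Matching: An Asymptotically Optimal Ratio under a Variance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider edge-weighted fully online matching with i.i.d. arrivals and unannounced departures, over a horizon that is long relative to the sojourn times. The algorithm knows the arrival probabilities, each type's mean sojourn time, and a bound $\kappa$ on the ratio of its second moment to its squared mean. We give an algorithm with competitive ratio at least $1/(\ln\kappa+2\sqrt{\ln\kappa+2}+6)$. We also show that no algorithm beats $1/(1+\ln\kappa)$, even if it knows the sojourn distributions. The optimal ratio is therefore $(1+o(1))/\ln\kappa$ as $\kappa\to\infty$, whereas guarantees proved against the linear program of Li, Wang and Yan cannot exceed $1/\kappa$. We obtain the ratio $1/3$ when every variance is at most the mean, and $0.217$ when it is at most the squared mean. The best previous guarantee we know of for general distributions is $0.192$.

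*Key words:* Fully Online Matching, Distribution-free Bound, Competitive Ratio

## 1. Introduction

In the online matching model of Karp et al. (1990), one side of the market is available from the start. In many markets, however, every participant arrives online and may leave without notice. Two examples follow.

**Ride-Sharing.** A request can be pooled only until the rider cancels. Matched requests never reveal how long they would have waited, so the distribution of patience is hard to estimate.

**Kidney Exchange.** Some patient–donor pairs leave quickly and others remain for years. Sojourn times can thus vary widely even within one medical type.

Li, Wang and Yan (2023) model such markets with i.i.d. arrivals and sojourn times of known mean $D_x$ for each type $x$. Their main theorem bounds the competitive ratio of an LP-based algorithm from below by
$$\gamma(1-\gamma)\Big(1-\frac\gamma2\Big)\Big(1-\frac\gamma2+\frac\gamma2C\Big),\qquad C=\min_x\frac{D_x-\mathrm{Var}_x}{D_x^2},$$
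where $\gamma$ is a tuning parameter and all $D_x\ge1$. This gives $0.155$ when $\mathrm{Var}_x\le D_x$. Their journal version (Li et al. 2026) reaches $0.192$, under the condition $\mathrm{Var}_x\le D_x^2$ as reported by Arnosti et al. (2026).

Any guarantee proved against their LP decays at least in inverse proportion to the variance. We show that the true cost of variance is only logarithmic, and we determine its leading constant.

### 1.1. Our Contributions

Let $\kappa$ bound the second moment of each sojourn time divided by its squared mean. Like Li et al. (2023), we assume a long horizon, which we make precise in (1).

1. We give an algorithm with ratio at least $1/(\ln\kappa+2\sqrt{\ln\kappa+2}+6)$. About the sojourn times it uses only the means and $\kappa$, see Theorem 1 and Corollary 1.
2. We obtain the ratio $1/3$ if each sojourn time has variance at most its mean or is new better than used in expectation (NBUE). We obtain $0.217$ if each variance is at most the squared mean. See Corollaries 2 and 3. We do not claim that these constants are tight.
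3. No online algorithm beats $1/(1+\ln\kappa)$, see Theorem 2. No guarantee against the LP of Li et al. (2023) exceeds $1/\kappa$, see Theorem 3. Our ratio is above $1/\kappa$ for all $\kappa\ge13$.
4. These guarantees extend to Poisson arrivals with real-valued sojourn times, except the one for variance at most the mean, see Theorem 4.

### 1.2. Related Work

Huang et al. (2020) study fully online matching with adversarial arrivals and unit weights. The weighted model with Poisson arrivals and exponential sojourn times is due to Collina et al. (2020) and Aouad and Sarıtaç (2022). Kessel et al. (2022), Patel and Wajc (2024) and AmaniHamedani et al. (2024) treat its bipartite cases.

Arnosti et al. (2026) prove the optimal ratio $1/2$ for that exponential model, where their bound is stronger than ours. Our Algorithm 1 adapts their value-based policy. Ranking matches by surplus, defining prices by a balance equation, and computing them by a damped contraction all appear in their work. Their analysis rests on an availability bound for the exponential model. We use instead a pathwise inequality valid for every distribution, and we give each type two prices.

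Another line of work sells a single item with a random lifetime. Alijani et al. (2020), building on Hajiaghayi et al. (2007), show that no constant ratio is possible for general lifetimes. Our hard instance calibrates this type of construction to a second-moment bound. Giambartolomei et al. (2024) obtain single-threshold ratios of order $1/\kappa$ for one item.

Algorithm 2 uses the exponential prices of online search (El-Yaniv et al. 2001), which also appear in online packing and bipartite matching (Buchbinder and Naor 2009, Ma and Simchi-Levi 2020). Its analysis is a primal-dual water-filling argument, in the spirit of Wang and Wong (2015) for general vertex arrivals. We show that a variance bound confines the difficult part of the problem to a price range of ratio $O(\kappa)$ for each type, even though the weights are arbitrary.

## 2. Preliminaries

There is a finite set $V$ of types, with known arrival probabilities $p_x>0$ and known rewards $w_{xy}\ge0$. In each period $t=1,\dots,T$, agent $t$ arrives. It has a type $X_t\sim p$ and a sojourn time $S_t\in\{0,1,2,\dots\}$ whose distribution depends on $X_t$. The pairs $(X_t,S_t)$ are i.i.d. We write $S_x$ for a generic sojourn time of type $x$, and $D_x=\mathbb E S_x$. An agent used as a subscript of a type parameter stands for its type, as in $w_{ij}=w_{X_iX_j}$.

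Agent $i$ is *present* in period $t$ if $i<t\le i+S_i$. It is *available* if it is also unmatched. Agents $i<j$ can be matched, for reward $w_{ij}$, only if $i$ is present in period $j$. Matches are irrevocable. The departure of an unmatched agent $i$ is revealed after the decisions of period $i+S_i$. Departures of matched agents are never revealed.

**Competitive ratio.** Let OPT be the expected weight of a maximum-weight matching chosen in hindsight, and let ALG be the algorithm's expected reward. The algorithm has ratio at least $f$ on a class of instances if $\mathrm{ALG}\ge f\cdot\mathrm{OPT}$ on each of them.

**Long horizon.** Throughout we assume
$$T\ge700H,\qquad H=\max_{x:D_x>0}\frac{\mathbb E[S_x(S_x+1)]}{2D_x}.\tag{1}$$
Note that $H$ is at most the largest possible sojourn time. If $\mathbb ES_x^2\le\kappa D_x^2$ for all $x$, then also $H\le(\kappa D_{\max}+1)/2$.

**Admissible parameters.** A pair $(g,\Lambda)$ with $0<g\le6/7$ and $\Lambda\ge1$ is *admissible* if
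$$\mathbb E\min(S_x,m)+g\Lambda D_x\Pr[S_x\ge m]\ \ge\ gD_x\qquad\text{for all }x\in V,\ m=1,2,\dots\tag{2}$$
Our algorithms use only $p$, $w$, the means and an admissible pair. Section 4.2 derives such pairs from variance bounds.

## 3. A Price-Based Benchmark

A type-$x$ agent has an arrival price $\ell_x\ge0$ and a waiting price $\Lambda\ell_x$. For an earlier type $x$ and a later type $y$, define the *surplus* and the *capped weight*
$$s_{xy}=(w_{xy}-\Lambda\ell_x-\ell_y)^+,\qquad v_{xy}=\min(w_{xy}-\ell_y,\ \Lambda\ell_x).$$
Then $w_{xy}=\ell_y+s_{xy}+v_{xy}$. For $u\ge0$ and $B\subseteq V$, let
$$B_{y,u}=\{x:s_{xy}>u\},\qquad \rho(B)=\sum_{x\in B}p_xD_x.$$
Define $\gamma(\rho)=\min\{3/5,\ 5/(6\rho)\}$ and $h(\rho)=\rho\gamma(\rho)$. The function $\gamma$ is nonincreasing, and $h$ is nondecreasing and at most $5/6$. Both change form at $\rho_0=25/18$. Put
$$c_x=\sum_yp_y\int_0^{s_{xy}}\gamma(\rho(B_{y,u}))\,du,\qquad K=\sum_xp_xD_xc_x=\sum_yp_y\int_0^\infty h(\rho(B_{y,u}))\,du.$$

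**Lemma 1.** *There is a unique $\ell\ge0$ with $\ell_x=gD_xc_x$ for all $x$.*

*Proof.* Use the norm $\|\ell\|=\sum_xp_x|\ell_x|$. Let $\Phi_x(a,b)$ be the value of $gD_xc_x$ when the surpluses are $(w_{xy}-\Lambda a_x-b_y)^+$.

Raising $b_y$ by $\delta$ replaces $B_{y,u}$ by $B_{y,u+\delta}$. Every $\Phi_x$ weakly decreases, and $\sum_xp_x\Phi_x=gK$ falls by at most $\frac56gp_y\delta\le\frac57p_y\delta$. Hence $\Phi$ is $\frac57$-Lipschitz in $b$.

Raising $a_z$ by $\delta$ removes $z$ from $B_{y,u}$ for each $y$, on a set of levels $u$ of length at most $\Lambda\delta$. Thus $\Phi_z$ falls by at most $\Lambda D_{\max}\delta$. Every other $\Phi_x$ weakly increases because $\gamma$ is nonincreasing, and $K$ weakly decreases because $h$ is nondecreasing.

Let $\eta=1/(1+\Lambda D_{\max})$. Under this change, every coordinate of $(1-\eta)a+\eta\Phi(a,b)$ weakly increases, and their weighted sum increases by at most $(1-\eta)p_z\delta$. So this map is $(1-\eta)$-Lipschitz in $a$.

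It follows that $\ell\mapsto(1-\eta)\ell+\eta\Phi(\ell,\ell)$ is a contraction of $\mathbb R_{\ge0}^V$ with factor $1-2\eta/7$. □

From now on $\ell$ is this fixed point, so $\sum_xp_x\ell_x=gK$. Iterating the contraction reduces the error by a factor $\delta$ in $O((1+\Lambda D_{\max})\log(1/\delta))$ steps.

Let $N_B$ be a sum of independent Bernoulli variables with means $\sum_{x\in B}p_x\Pr[S_x\ge k]$, for $k=1,2,\dots$. Then $\mathbb EN_B=\rho(B)$. The number of agents present in period $t$ with type in $B$ is distributed as the sum of the first $t-1$ terms, and it is independent of $X_t$. Define
$$U=\sum_yp_y\int_0^\infty\Pr[N_{B_{y,u}}\ge1]\,du,\qquad R=\mathbb E\sum_{(i,j)\in\mathcal M^*}(v_{ij}-\ell_i)^+,$$
where $\mathcal M^*$ is the hindsight-optimal matching and its pairs are written with $i<j$. The quantities $U$ and $R$ are used only in the analysis.

**Lemma 2.** *We have $\mathrm{OPT}\le T(gK+U)+R$. Moreover, $R\le T(\Lambda-1)gK$ and $U\ge0.9K$.*

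*Proof.* Sum the inequality $w_{ij}\le\ell_i+\ell_j+s_{ij}+(v_{ij}-\ell_i)^+$ over $\mathcal M^*$. Each agent appears at most once, so the prices contribute at most $TgK$ in expectation. The term $s_{ij}$ is at most the largest surplus between $j$ and a present agent. Integrating over levels shows that this maximum has expectation at most $U$.

The bound on $R$ follows from $v_{ij}\le\Lambda\ell_i$.

Finally, $\Pr[N_B\ge1]\ge1-e^{-\rho(B)}$. We have $1-e^{-\rho}\ge0.9h(\rho)$ at $\rho_0$, since $e^{-\rho_0}<1/4$. This extends to smaller $\rho$ by concavity and to larger $\rho$ by monotonicity. □

## 4. Approximation Algorithms

We use one algorithm for each part of the bound in Lemma 2. The first collects a third of $T(gK+U)$ when $g=6/7$.

> **Algorithm 1 (Fixed prices).** When agent $j$ arrives, find an available agent $i$ with the largest $s_{ij}$, breaking ties by arrival order. If there is one and $s_{ij}>0$, match $i$ and $j$. Otherwise $j$ waits.

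The second collects a fraction of $R$. Set
$$\nu=\sqrt{1+\ln\Lambda},\qquad\varepsilon=\frac1{1+\nu},\qquad\lambda=\frac1{\nu(1+\nu)}.$$
For $\ell_x>0$, let $\sigma_x(z)=1-\lambda\ln(z/\ell_x)$. On $[\ell_x,\Lambda\ell_x]$ this function decreases from $1$ to $1/\nu=\lambda/\varepsilon$.

> **Algorithm 2 (Rising prices).** Each waiting agent $i$ has an ask $z_i$, initially $\ell_i$. When agent $j$ arrives:
>
> 1. For each available $i$ with $\ell_i>0$ and each $u\ge0$, put $z_i(u)=\max(z_i,\ v_{ij}-u)$ and $q_i(u)=1-\sigma_i(z_i(u))/\sigma_i(z_i)$.
> 2. Let $u_j$ be the least $u\ge0$ with $\sum_iq_i(u)\le\varepsilon$.
> 3. Draw at most one partner for $j$, choosing $i$ with probability $q_i(u_j)$. If none is drawn, $j$ waits.
> 4. Replace each $z_i$ by $z_i(u_j)$.

Asks stay in $[\ell_i,\Lambda\ell_i]$. The sum $\sum_iq_i(u)$ is continuous, nonincreasing and eventually zero. Hence $u_j$ exists, and the sum equals $\varepsilon$ whenever $u_j>0$.

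### 4.1. Analysis

Write $\mathrm{ALG}_1$ and $\mathrm{ALG}_2$ for the expected rewards of the two algorithms, and $P_\rho$ for a Poisson variable with mean $\rho$.

We first control the competition among waiting agents. The next lemma refines an exchange argument of Hoeffding (1956).

**Lemma 3.** *Let $\varphi$ be a function on $\{0,1,\dots\}$ that is convex on $\{1,2,\dots\}$ and grows at most linearly. Let $N$ be a finite sum of independent Bernoulli variables with $\mathbb EN=\rho$. Then $\mathbb E\varphi(N)\le\max\{\mathbb E\varphi(P_\rho),\mathbb E\varphi(N^*)\}$. Here $N^*$ is Bernoulli with mean $\rho$ if $\rho<1$, and $N^*=1+P_{\rho-1}$ otherwise.*

*Proof.* Pad the sum with zeros to $n$ terms. Among mean vectors $r\in[0,1]^n$ with sum $\rho$ that maximize $\mathbb E\varphi(N)$, take one minimizing $\sum_i r_i^2$.

Suppose some $r_i=1$. A sum of independent Bernoulli variables is dominated in convex order by the Poisson variable of the same mean, and $\varphi(1+\cdot)$ is convex. So the value is at most $\mathbb E\varphi(N^*)$. If only one $r_i$ is positive and it is below one, the value equals $\mathbb E\varphi(N^*)$.

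In the remaining case all $r_i<1$ and at least two are positive. Let $\Delta_k=\varphi(k+2)-2\varphi(k+1)+\varphi(k)$, so that $\Delta_k\ge0$ for $k\ge1$. With $r_a+r_b$ fixed, $\mathbb E\varphi(N)$ is affine in $r_ar_b$. Its slope is a positive multiple of
$$\psi_{ab}=\sum_{k\ge0}\Delta_k\,e_k\Big(\frac{r_i}{1-r_i}:i\ne a,b\Big),$$
where $e_k$ is the $k$th elementary symmetric polynomial.

If $r_a,r_b>0$, then $\psi_{ab}\ge0$, since otherwise moving them apart would increase the value. If $r_a>0=r_b$, choose $c\neq a$ with $r_c>0$. Then $\psi_{ab}\ge\psi_{ac}\ge0$, because $\psi_{ab}$ involves one more positive variable.

So averaging two unequal coordinates never lowers the value, while it lowers $\sum_i r_i^2$. Hence all $r_i$ equal $\rho/n$. Letting $n\to\infty$ gives the Poisson term. □

**Lemma 4.** *Let $N$ be $P_\rho$, or a countable sum of independent Bernoulli variables with $\mathbb EN=\rho$. Then*
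$$\mathbb E(\gamma(\rho)N-1)^++\tfrac13\Pr[N\ge1]\le0.57\,h(\rho).$$

*Proof.* Write $\gamma=\gamma(\rho)$, $h=h(\rho)$ and $\varphi(n)=(\gamma n-1)^++\frac13\mathbf 1[n\ge1]$. Since $\varphi$ is nondecreasing, a partial sum can be padded to mean $\rho$. By monotone convergence, it suffices to check the distributions in Lemma 3. The target is $0.342\rho$ for $\rho\le\rho_0$ and $0.475$ for $\rho\ge\rho_0$. We use the identity
$$\mathbb E\varphi(N)=h-\tfrac23+\tfrac23\Pr[N=0]+\sum_{k\ge1}(1-\gamma k)^+\Pr[N=k].$$

*Bernoulli.* The value is $\rho/3\le0.342\rho$.

*Shifted Poisson.* For $\rho\ge\rho_0$, the variable $Z=\gamma N$ has mean $5/6$ and variance $\frac{25(\rho-1)}{36\rho^2}\le\frac{25}{144}$. As in Scarf (1958),
$$\mathbb E(Z-1)^+=\tfrac12\big(\mathbb E|Z-1|-\tfrac16\big)\le\tfrac12\Big(\sqrt{\tfrac{25}{144}+\tfrac1{36}}-\tfrac16\Big)<0.1411.$$
So the value is below $0.475$. For $1\le\rho\le\rho_0$, the value is $0.6\rho-\frac23+0.4e^{1-\rho}$. This is convex in $\rho$ and is below $0.342\rho$ at both endpoints.

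*Poisson.* There are four ranges.

- For $\rho_0\le\rho\le5/3$, the value is $\frac16+e^{-\rho}(\rho-\frac16)$. It is decreasing, and at $\rho_0$ it is below $\frac16+\frac{11}{36}<0.473$.
- For $5/3\le\rho\le5/2$, the value is $\frac16+\frac16e^{-\rho}(3\rho^2+\rho-1)$. Its maximum is at $\rho=2$ and is below $0.46$.
- For $\rho\ge5/2$, the value is at most $\frac13+\mathbb E(\frac56P_\rho/\rho-1)^+$. For a Poisson process, $\mathbb E[P_{5/2}/(5/2)\mid P_\rho]=P_\rho/\rho$. By Jensen's inequality the bound is therefore largest at $\rho=5/2$, where it equals $\frac16+\frac{89}{24}e^{-5/2}<0.472$.
- For $\rho\le\rho_0$, the value minus the target is $F(\rho)=0.258\rho-\frac23+e^{-\rho}(\frac23+0.4\rho)$. We have $F(0)=0$, $F'(0)<0$ and $F''(\rho)=0.4e^{-\rho}(\rho-\frac13)$. Thus $F\le0$ on $[0,\frac13]$. On $[\frac13,\rho_0]$ it is convex, and $F(\rho_0)<0$ by the first range. □

We can now bound the reward of Algorithm 1.

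**Lemma 5.** *If $(g,\Lambda)$ is admissible, then $\mathrm{ALG}_1\ge T\big[(g-\frac47)K+\frac13U\big]$.*

*Proof.* A match $(i,j)$ earns $\Lambda\ell_i+\ell_j+s_{ij}$. We say that $i$ pays $\Lambda\ell_i$ and $j$ pays $\ell_j$.

Let $A_t$ be the set of available agents in period $t$. The surplus earned in that period is $\max_{i\in A_t}s_{it}$, or zero if $A_t$ is empty. For integers $0\le a\le n$ and any $\gamma\ge0$,
$$\mathbf 1[a\ge1]\ \ge\ \gamma a-(\gamma n-1)^+.$$
Apply this with $a$ and $n$ the numbers of available and present agents with type in $B_{y,u}$, and with $\gamma=\gamma(\rho(B_{y,u}))$. Integrate over $u$ and average over $y=X_t$, which is independent of the past. By Lemma 4, the expected surplus in period $t$ is at least
$$\mathbb E\sum_{i\in A_t}c_i-0.57K+\tfrac13U.\tag{3}$$

Credit each agent $i$ with its payment, plus $c_i$ for every period in which it is available. Let $M_i\in\{0,1,\dots,\infty\}$ be the age at which $i$ would be matched if it never departed. Given $X_i=x$, the variable $M_i$ is independent of $S_i$, because the two runs agree until $i$ departs.

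Agent $i$ is matched exactly when $M_i\le S_i$. The number of periods in which it is available is
$$\min(S_i,M_i,T-i)\ \ge\ \min(S_i,M_i)-(S_i-(T-i))^+.$$
Leave aside the last term for now. Given $X_i=x$ and $M_i=m$, the expected credit is

- $\ell_x$ if $m=0$;
- $c_x\big(g\Lambda D_x\Pr[S_x\ge m]+\mathbb E\min(S_x,m)\big)$ if $1\le m<\infty$;
- $c_xD_x$ if $m=\infty$.

By (2), each of these is at least $gD_xc_x$. The terms left aside total at most
$$\sum_xp_xc_x\sum_{n\ge0}\mathbb E(S_x-n)^+=\sum_xp_xc_x\frac{\mathbb E[S_x(S_x+1)]}2\le HK\le\frac{TK}{700}.$$
The expected total credit is thus at least $T(g-\frac1{700})K$. Combine this with (3) and note that $0.57+\frac1{700}=\frac47$. □

The bound for Algorithm 2 holds for every realization of types and sojourn times.

**Lemma 6.** *We have $\mathrm{ALG}_2\ge R/(1+\nu)^2$.*

*Proof.* Fix all types and sojourn times, so that only the algorithm's draws are random. In period $j$, write $z_i'=z_i(u_j)$ and $q_i=q_i(u_j)$. For every $i$ considered in Step 1, add $\lambda(z_i'-z_i)/\sigma_i(z_i)$ to an account $\alpha_i$. Also set $\beta_j=\varepsilon u_j$.

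If $q_i>0$, then $w_{ij}\ge v_{ij}=z_i'+u_j$. Moreover,
$$q_iz_i'=\frac{\lambda z_i'\ln(z_i'/z_i)}{\sigma_i(z_i)}\ge\frac{\lambda(z_i'-z_i)}{\sigma_i(z_i)},\qquad u_j\sum_iq_i=\beta_j.$$
So the conditional expected reward of each period covers all of that period's credits. The algorithm's expected reward is therefore at least $\mathbb E[\sum_i\alpha_i+\sum_j\beta_j]$.

Fix $(i,j)\in\mathcal M^*$ with $v=v_{ij}>\ell_i$. Then $\ell_i>0$, and $i$ is present in periods $i+1,\dots,j$. For $i\le t\le j$, let $\alpha_i^t$ and $z^t$ be its account and ask after period $t$. Let $I_t$ indicate that it is still unmatched. Define
$$W_t=\alpha_i^t+I_t\,\frac{\lambda(v-z^t)}{\sigma_i(z^t)}.$$

We claim that $W$ is a martingale. It is constant once $i$ is matched. If $I_{t-1}=1$, the new ask $z'$ is determined before the draw, and $i$ stays unmatched with probability $\sigma_i(z')/\sigma_i(z)$, where $z=z^{t-1}$. The conditional expectation of $W_t$ is then
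$$\alpha_i^{t-1}+\frac{\lambda(z'-z)}{\sigma_i(z)}+\frac{\lambda(v-z')}{\sigma_i(z)}=W_{t-1}.$$

Agent $i$ is matched on arrival with probability at most $\varepsilon$. Hence
$$\mathbb EW_i\ge(1-\varepsilon)\lambda(v-\ell_i)=\frac{v-\ell_i}{(1+\nu)^2}.$$
If $I_j=1$, then $v-z^j\le u_j$ and $\sigma_i(z^j)\ge\lambda/\varepsilon$. Thus $W_j\le\alpha_i+\beta_j$ in every case, and so
$$\mathbb E[\alpha_i+\beta_j]\ge\frac{v-\ell_i}{(1+\nu)^2}.$$
All accounts are nonnegative. Sum over $\mathcal M^*$ and average over realizations. □

These lemmas yield the main result.

**Theorem 1.** *Assume (1), and let $(g,\Lambda)$ be admissible.*

*(i) The competitive ratio of Algorithm 1 is at least*
$$\frac{g-19/70}{g\Lambda+9/10}.$$

*(ii) Let $g=6/7$. Choose Algorithm 1 with probability $3/(3+(1+\nu)^2)$ and Algorithm 2 otherwise, and run the chosen algorithm throughout. The competitive ratio is at least*
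$$\frac1{3+\big(1+\sqrt{1+\ln\Lambda}\big)^2}.$$

*Proof.* (i) Let $f$ be the stated ratio, and assume $f>0$. Since $g\le6/7$ and $\Lambda\ge1$, we have $f\le1/3$. Lemma 2 gives $\mathrm{OPT}\le T(g\Lambda K+U)$ and $U\ge0.9K$. By Lemma 5,
$$\frac{\mathrm{ALG}_1-f\,\mathrm{OPT}}T\ge\Big(g-\frac47-fg\Lambda\Big)K+\Big(\frac13-f\Big)U\ge\Big(g-\frac{19}{70}-f\Big(g\Lambda+\frac9{10}\Big)\Big)K=0.$$

(ii) For $g=6/7$, Lemma 5 reads $3\,\mathrm{ALG}_1\ge T(gK+U)$. Lemmas 2 and 6 then give
$$\mathrm{OPT}\le3\,\mathrm{ALG}_1+(1+\nu)^2\,\mathrm{ALG}_2.$$
Divide by $3+(1+\nu)^2$. □

### 4.2. Specific Distributions

It remains to find admissible pairs. A sojourn time $S$ with mean $D$ is *NBUE* if $\mathbb E(S-m)^+\le D\Pr[S\ge m]$ for all $m\ge1$. Every distribution with a nondecreasing hazard rate is NBUE.

**Lemma 7.** *A sojourn time $S$ with mean $D$ satisfies (2) with*

*(a) $(g,\Lambda)=(6/7,\ 49\kappa/24)$, if $\mathbb ES^2\le\kappa D^2$;*

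*(b) $(g,\Lambda)=(2/(1+\sqrt\kappa),\ \kappa)$, if $\mathbb ES^2\le\kappa D^2$ and $\kappa\ge16/9$;*

*(c) $(g,\Lambda)=(6/7,\ 1)$, if $S$ is NBUE;*

*(d) $(g,\Lambda)=(6/7,\ 1)$, if $\mathrm{Var}\,S\le D$.*

*Proof.* Assume $D>0$. Let $q=\Pr[S\ge m]$ and $d=\mathbb E(S-m)^+/D\in[0,1]$. Then (2) reads $1-d+g\Lambda q\ge g$. We use two standard facts. A variable $Y\ge0$ satisfies $\Pr[Y>0]\ge(\mathbb EY)^2/\mathbb EY^2$, and $\mathrm{Var}\,(S-k)^+\le\mathrm{Var}\,S$ for every $k$.

(a) We have $q\ge d^2/\kappa$, so $d-g\Lambda q\le d-\frac74d^2\le\frac17$.

(b) We have $q\ge d^2/(\kappa-1+d^2)$, and hence
$$1-\kappa q\le\frac{(\kappa-1)(1-d^2)}{\kappa-1+d^2}.$$
It therefore suffices that $g(\kappa-1)(1+d)\le\kappa-1+d^2$. The right side minus the left side equals $(d+1-\sqrt\kappa)^2$.

(c) Here $d\le q$, so $1-d+gq\ge1-q+gq\ge g$.

(d) Let $Y=(S-m+1)^+$, $\mu=\mathbb EY\le D$ and $b=1+6D/7$. Since $S$ is an integer, $\mathbb E\min(S,m)=D-\mu+q$. We must show that $\mu-bq\le D/7$.

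If $m=1$, then $\mu=D$ and $q\ge D/(1+D)$, so $bq\ge6D/7$.

If $m\ge2$ and $D\le7/5$, we use $y(y+1)-(4b+1)(y-b)=(y-2b)^2+b\ge0$. Since $\mathbb E[Y(Y+1)]\le\mathbb E[S(S-1)]\le D^2$, we get
$$\mu-bq=\mathbb E\big[(Y-b)\mathbf 1[Y\ge1]\big]\le\frac{D^2}{5+24D/7}\le\frac D7.$$

If $D\ge7/5$, we use $q\ge\mu^2/(D+\mu^2)$. The claim then reduces to $\mu(1-\mu)(D-\mu)\le D^2/7$. The left side is nonpositive for $1\le\mu\le D$. For $\mu\le1$ it equals
$$(D-1)\mu(1-\mu)+\mu(1-\mu)^2\le\frac{D-1}4+\frac4{27}\le\frac{D^2}7.\qquad\square$$

The three corollaries below assume (1).

**Corollary 1.** *If $\mathbb ES_x^2\le\kappa D_x^2$ for all $x$, the algorithm of Theorem 1(ii) with $\Lambda=49\kappa/24$ has ratio at least*
$$\frac1{\ln\kappa+2\sqrt{\ln\kappa+2}+6}.$$

*Proof.* Apply Lemma 7(a) and note that $\ln\Lambda\le1+\ln\kappa$. □

**Corollary 2.** *If every type is NBUE or has $\mathrm{Var}\,S_x\le D_x$, Algorithm 1 with $(g,\Lambda)=(6/7,1)$ has ratio at least $1/3$.*

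This follows from Lemma 7(c), Lemma 7(d) and Theorem 1(i). It covers all fixed, Poisson, binomial and geometric sojourn times.

**Corollary 3.** *If $\mathrm{Var}\,S_x\le D_x^2$ for all $x$, Algorithm 1 with $(g,\Lambda)=(2\sqrt2-2,\ 2)$ has ratio at least $0.217$.*

This follows from Lemma 7(b) with $\kappa=2$ and Theorem 1(i).

If $\kappa$ is unknown, draw $k\ge1$ with probability $1/(k(k+1))$ and apply Corollary 1 with the guess $\exp(2^k)$. For large $\kappa$, the least valid guess has $2^k\le2\ln\kappa$. So the means alone give a ratio of $\Omega\big(1/(\ln\kappa\,(\ln\ln\kappa)^2)\big)$.

## 5. Hardness Results

We first show that the leading term of Corollary 1 cannot be improved.

**Theorem 2.** *For every $\kappa>1$ and $\xi>0$ there is an instance with bounded sojourn times and $\mathbb ES_x^2\le\kappa D_x^2$ for all $x$, with the following property. For all large $T$, every online algorithm, even one that knows the sojourn distributions, satisfies*
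$$\mathrm{ALG}\le\Big(\frac1{1+\ln\kappa}+\xi\Big)\mathrm{OPT}.$$

*Proof.* Fix an integer $n$ and let $a=\kappa^{1/n}$. For a large integer $Q$ and $T\ge Q^{2n+1}$, consider the following instance.

- A *seller* arrives with probability $\delta=Q^{-2n-1}$. Its sojourn time is $S=Q^{2J}$, where $J\in\{0,\dots,n\}$ and $\Pr[J\ge k]=a^{-k}$.
- A *buyer* of class $k\in\{1,\dots,n\}$ arrives with probability $Q^{1-2k}$. Class $0$ has the remaining probability. All buyers have sojourn time zero.
- A seller and a class-$k$ buyer earn $a^k$. All other weights are zero.

The seller's mean satisfies $D\ge Q^{2n}/\kappa$, so $\mathbb ES^2\le Q^{2n}D\le\kappa D^2$.

*Online reward.* Fix a seller. For an age $1\le m\le Q^{2n}$, let $k(m)$ be the least $k\ge0$ with $m\le Q^{2k}$. Then $\Pr[S\ge m]=a^{-k(m)}$.

Call a class-$j$ buyer *early* if it arrives at an age $m$ with $k(m)<j$. This requires $m\le Q^{2j-2}$. The early buyers therefore have expected total weight at most $\sum_{j=1}^na^jQ^{2j-2}Q^{1-2j}\le n\kappa/Q$.

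Any other match at age $m$ earns at most $a^{k(m)}$. Let $M$ be the age at which the algorithm would match this seller if its sojourn time were $Q^{2n}$. Then $M$ is independent of $S$, and the match occurs exactly when $S\ge M$. Given $M=m$, such a match contributes at most $a^{k(m)}\Pr[S\ge m]=1$ in expectation. Hence
$$\mathrm{ALG}\le\delta T(1+n\kappa/Q).$$

*Offline reward.* Consider a seller that arrives by period $T-Q^{2n}$. With probability at least $1-2/Q$, no other seller arrives within $Q^{2n}$ periods of it. Given $J=k$, it sees a class-$k$ buyer with probability at least $1-e^{-Q}$ if $k\ge1$, and at least $1-3/Q$ if $k=0$. Sellers for which both events hold can all be matched simultaneously to such buyers. Hence
$$\mathrm{OPT}\ge(1-O(1/Q))\,\delta T\,\mathbb E\,a^J,\qquad\mathbb E\,a^J=1+n\big(1-\kappa^{-1/n}\big).$$
As $n\to\infty$, this expectation tends to $1+\ln\kappa$. Choose $n$ large, and then $Q$ large. □

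Corollary 1 and Theorem 2 together show that the optimal ratio is $(1+o(1))/\ln\kappa$.

Next, recall that the LP of Li et al. (2023) maximizes $\sum_{x,y}w_{xy}n_{xy}$ subject to $\sum_y(n_{xy}+n_{yx})\le p_xT$ and $0\le n_{xy}\le p_xp_yD_xT$. Li et al. (2026) show that no positive ratio against their LP is possible without assumptions on the sojourn times. The following example quantifies this.

**Theorem 3.** *For every $\kappa\ge1$ there is an instance with $\mathbb ES_x^2\le\kappa D_x^2$ for all $x$ on which $\mathrm{OPT}$ is at most $1/\kappa$ times the LP value.*

*Proof.* Take two equally likely types, with weight one between them and zero otherwise. Type 2 has sojourn time zero. Type 1 has an integer sojourn time $Q\ge2\kappa$ with probability $1/\kappa$, and sojourn time zero otherwise. Then $n_{12}=T/2$ is feasible. Every rewarding match uses a type-1 agent with positive sojourn time, so $\mathrm{OPT}\le T/(2\kappa)$. □

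## 6. Extending the Analysis to Continuous Sojourn Time

Now let type $x$ arrive as a Poisson process of rate $p_x$ on $[0,T]$, with time scaled so that $\sum_xp_x=1$. Sojourn times are nonnegative reals. We require (2) and the NBUE inequality for all real $m>0$, and we set $H=\max_{x:D_x>0}\mathbb ES_x^2/(2D_x)$ in (1).

**Theorem 4.** *Theorem 1, Corollaries 1 and 3, and the NBUE case of Corollary 2 hold in this model.*

*Proof.* Take $N_B=P_{\rho(B)}$. At any time, the number of present agents with type in $B$ is Poisson with mean at most $\rho(B)$. By the Mecke formula (Last and Penrose 2017, Theorem 4.1), expected sums over arrivals become integrals over time. In these integrals the arriving type is independent of the current state. This gives Lemma 2, and it gives (3) as a bound on the rate of surplus.

In Lemma 5, credit $c_i$ per unit of time available. The age $M_i$ is again independent of $S_i$ given the type. The boundary term becomes $\int_0^\infty\mathbb E(S_x-a)^+\,da=\mathbb ES_x^2/2\le HD_x$, so the lemma holds.

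Lemma 1 is unchanged, and Lemma 4 includes the Poisson case. Lemma 6 holds for each realization. Parts (a)–(c) of Lemma 7 do not use integrality. □

## 7. Conclusions and Future Work

Over a long horizon and under a second-moment bound $\kappa$, the optimal competitive ratio of fully online matching is $(1+o(1))/\ln\kappa$. The means and $\kappa$ suffice to attain it, and knowing the full sojourn distributions does not improve the leading term. For low-variance and NBUE sojourn times, fixed prices earn one third of the hindsight optimum.

Two questions remain open. Our bounds on the reciprocal of the optimal ratio differ by an additive term of order $\sqrt{\ln\kappa}$, and we do not know which is closer to the truth. We also do not know whether the means alone suffice for the ratio $1/2$ on all NBUE distributions.
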